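# A FULL-NEWTON STEP ALGORITHM WITH CONSTANT BARRIER UPDATE FOR SEMIDEFINITE LEAST SQUARES WITH FIXED CONSTRAINTS AND A GAUSSIAN TARGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-Newton step algorithm of Bai, Wang and Luo on convex quadratic semidefinite optimization problems of least-squares type. The constraints are deterministic and have the identity as analytic center. Only the target matrix is random: it is Gaussian, with spectral norm of order one. For $O(n)$ constraints satisfying a width condition, we prove that the barrier update parameter can be a constant. With high probability the algorithm then needs $O(\log\frac n\varepsilon)$ Newton steps, in place of $O(\sqrt n\log\frac n\varepsilon)$. The width condition holds for the nearest correlation matrix problem, and for every system of at most $c_0n$ constraints, where $c_0>0$ is independent of $n$.

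**Keywords.** Convex quadratic semidefinite optimization, interior-point algorithm, full-Newton step, average-case iteration bound, nearest correlation matrix.

**Mathematics Subject Classification.** 90C22, 90C51, 60B20.

## INTRODUCTION

Let $S^n$ be the space of real symmetric $n\times n$ matrices and $E$ the identity matrix. We consider the convex quadratic semidefinite optimization (CQSDO) problem

$$
(P)\qquad \begin{aligned}\min\quad&\tfrac12\|X-G\|_F^2+\tfrac12(X-E)\bullet\mathcal Q(X-E)\\ \text{s.t.}\quad&A_i\bullet X=b_i,\quad i=1,\dots,m,\qquad X\succeq0.\end{aligned}
$$

Here $G\in S^n$, the $A_i\in S^n$ are linearly independent, and $\mathcal Q$ is a self-adjoint positive semidefinite operator on $S^n$, possibly zero. Up to an additive constant, the dual problem is

$$
(D)\qquad \begin{aligned}\max\quad&b^Ty-\tfrac12X\bullet(X+\mathcal QX)\\ \text{s.t.}\quad&\textstyle\sum_iy_iA_i-X-\mathcal Q(X-E)+S=-G,\qquad S\succeq0.\end{aligned}
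$$

We assume throughout that $A_1=E$ and $b_i=\operatorname{Tr}(A_i)$, so that $E$ is the analytic center of the feasible set. Any bounded feasible set containing a positive definite matrix takes this form after a congruence, with the objective then measured in the new coordinates. The best known example is the nearest correlation matrix problem [9].

CQSDO belongs to the monotone complementarity problems of Kojima *et al.* [11], and Toh [18] gave a practical path-following method for it. Darvay [7] obtained a search direction for linear optimization (LO) by taking square roots in the centering equation. Wang and Bai [20] extended it to semidefinite optimization (SDO), and Bai, Wang and Luo [4] to CQSDO. The algorithm of [4] alternates one full Newton step with the update $\mu:=(1-\theta)\mu$, where $\theta=1/(2\sqrt n)$. This gives the iteration bound $O(\sqrt n\log\frac n\varepsilon)$.

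Interior-point methods tolerate much larger updates in practice, and several lines of work address this gap. For SDO, Song and Zhang [17] recently obtained $\widetilde O(\sqrt m)$ iterations, which is again of order $\sqrt n$ when $m$ is proportional to $n$. For LO, Jiang *et al.* [10] reduce $\mu$ by a constant factor, but they recenter by solving a nonlinear equation. The probabilistic analyses in [1, 3, 8, 21] control termination or condition numbers, and their iteration bounds retain a power of the dimension. Mizuno *et al.* [14] predicted longer steps from a randomness assumption made anew at each iteration, which is not derived from a distribution of instances.

We show that the factor $\sqrt n$ disappears when the target $G$ alone is random. Let

$$\mathcal A=\operatorname{span}\{A_1,\dots,A_m\}+\operatorname{range}\mathcal Q,\qquad d=\dim\mathcal A,\qquad w=\mathbb E\Big\|\sum_{a=1}^d\gamma_aB_a\Big\|_2,$$

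where the $B_a$ form an orthonormal basis of $\mathcal A$ and the $\gamma_a$ are independent standard normal variables. We call $w$ the width of $\mathcal A$. We write $G\sim\mathrm{GOE}(\sigma)$ if the entries $G_{ij}$, $i\le j$, are independent and normal with mean zero and variance $(1+\delta_{ij})\sigma^2/n$.

Fix $\sigma>0$ and $K\ge1$. Theorem 4.7 provides $c_0,\theta>0$, depending only on $\sigma$ and $K$, with the following property. If $n$ is large, $G\sim\mathrm{GOE}(\sigma)$ and

$$d\le Kn,\qquad w^2\le c_0n,\tag{0.1}$$

then the algorithm with this $\theta$ reaches duality gap $\varepsilon$ in $k=O(\log\frac n\varepsilon)$ steps, with probability at least $1-ke^{-c_0n}$. No bound on the norm of $\mathcal Q$ is needed. Since $w^2\le d$, the constraints and $\mathcal Q$ are otherwise arbitrary when $d\le c_0n$. We know of no earlier bound of this kind for a semidefinite problem with deterministic constraints.

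The proof has two parts. A deterministic criterion replaces $\sqrt n$ by a number $\rho$ that measures the alignment of $\mathcal A$ with the eigenvectors of the central path. We then show that $\rho$ is bounded, although these eigenvectors depend on the constraints.

The paper is organized as follows. Section 1 collects facts on matrices and on the central path. Section 2 describes the search directions and compares two Newton steps. Section 3 states the algorithm, Section 4 analyzes it, and Section 5 concludes.

We use the following notation. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. We put $A\bullet B=\operatorname{Tr}(A^TB)$, $[A,B]=AB-BA$, $\tau(A)=\operatorname{Tr}(A)/n$ and $A^\circ=A-\tau(A)E$. The traceless matrices in $\mathcal A$ form the space $\mathcal A_0$. The orthogonal projections onto $\mathcal A$ and $\mathcal A_0$ are $\Pi$ and $\Pi_0$. For $\mu>0$ we put $\nu=\sqrt{\mu(1+\mu)}$. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $\mu$, $\theta$, $\mathcal A$ or $\mathcal Q$.

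## 1. PRELIMINARIES

### 1.1. Matrices and matrix functions

Let $Z\in S^n$ have eigenvalues $z_i$. For a symmetric kernel $a(z,z')$ and $B\in S^n$, define

$$q_a(Z;B)=\sum_{i,j}a(z_i,z_j)B_{ij}^2,$$

where $B$ is written in an eigenbasis of $Z$. If $\varphi$ is smooth and $a$ is its divided difference, the Daleckii–Krein formula [5, Ch. 5] gives $B\bullet D\varphi(Z)[B]=q_a(Z;B)$.

For $W,W'\succ0$, let $e^{\ell_i}$ be the eigenvalues of $W^{-1}W'$, and put

$$\operatorname{dist}(W,W')^2=\sum_i\ell_i^2,\qquad \Delta(W,W')^2=\|W^{-1/2}(W-W')W'^{-1/2}\|_F^2=\sum_i4\sinh^2\frac{\ell_i}2 .$$

Thus $\operatorname{dist}\le\Delta$, and $\Delta\le2\operatorname{dist}$ when $\operatorname{dist}\le1$. The Nesterov–Todd scaling [15] of $X,S\succ0$ is the matrix $W(X,S)\succ0$ with $WSW=X$. It is the geometric mean of $X$ and $S^{-1}$.

**Lemma 1.1** ([5, Sect. 6.1]). *The function $\operatorname{dist}$ is a metric, and*

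$$\operatorname{dist}(W(X,S),W(X',S'))\le\tfrac12\operatorname{dist}(X,X')+\tfrac12\operatorname{dist}(S,S').$$

### 1.2. Random matrices

**Lemma 1.2.** *The following facts are known.*

(I) *If $O$ is uniform on $SO(n)$, $n\ge3$, and $F$ is $L$-Lipschitz in the Frobenius norm, then $\Pr(|F(O)-\mathbb EF(O)|\ge s)\le2e^{-cns^2/L^2}$* [13, Thm. 5.17].

(II) *The set $\{\Pi_0(uu^T):\|u\|=1\}$ has a $\delta$-net in the Frobenius norm, and the Frobenius unit ball of $\mathcal A_0$ has a $\delta$-net in the spectral norm, each with at most $e^{Cw^2/\delta^2}$ points. These are Sudakov's inequality and its dual* [12, Sect. 3.3].

(III) *If $G\sim\mathrm{GOE}(\sigma)$, then each of $G$ and $G^\circ$ is distributed as $O\Lambda O^T$, with $O$ uniform on $SO(n)$ and independent of the diagonal matrix $\Lambda$. Fix $\eta>0$. For large $n$, with probability at least $1-e^{-c(\sigma,\eta)n}$, we have $\|G\|_2\le3\sigma$ and $\tau((G^\circ)^2)\ge\sigma^2/2$, and every interval of length $\eta$ contains at most $C(\sigma)\eta n$ eigenvalues of $G$* [2, Ch. 2].

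(IV) *We have $w^2\le d$, and $w^2\le2\log(2n)\,\|\sum_aB_a^2\|_2$* [19, Thm. 4.1.1].

### 1.3. The central path

Call $(X,S)$ *feasible* if it satisfies the equations of $(P)$ and $(D)$ for some $y$, and *strictly feasible* if also $X,S\succ0$. Compressing $\mathcal Q$ to the orthogonal complement of the $A_i$ changes neither the feasible pairs nor $\mathcal A$. Let $T$ be the pseudo-inverse of this compression, regarded as an operator on $\mathcal A$. Then $T\succeq0$, $TE=0$, and feasibility means

$$X-S=G+Y,\qquad Y\in\mathcal A,\qquad\Pi(X-E)+TY=0.\tag{1.1}$$

In particular $\operatorname{Tr}(X)=n$. The pair $(E,\mu_0E-G)$ is strictly feasible for $\mu_0>\|G\|_2$. Hence for each $\mu>0$ there is a unique strictly feasible pair $(X(\mu),S(\mu))$ with $XS=\mu E$, called the $\mu$-center [11]. We denote its multiplier in (1.1) by $Y(\mu)$.

For positive definite matrices, $XS=\mu E$ is equivalent to

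$$X=f_\mu(Z),\quad S=f_\mu(-Z),\quad\text{where } Z=X-S,\quad f_\mu(z)=\tfrac12\big(z+\sqrt{z^2+4\mu}\big).$$

This parametrization is familiar from smoothing methods; see [10] for its history. The function $f_\mu$ is increasing and $1$-Lipschitz.

The *relaxed problem with target $G'$* is $(P)$ with $G=G'$, $\mathcal Q=0$ and the single constraint $\operatorname{Tr}(X)=n$. Its center is $\widetilde X(\mu)=f_\mu(G'+tE)$, with $t$ determined by the trace. Its eigenvalues have mean $1$, so $\mu$ lies between the extreme eigenvalues of $\widetilde S(\mu)$. The Lipschitz property then gives

$$\widetilde X(\mu)\preceq(1+2\|G'\|_2)E,\qquad\|\widetilde S(\mu)-\mu E\|_2\le2\|G'\|_2.\tag{1.2}$$

Note that the $\mu$-center of $(P)$ is also the $\mu$-center of the relaxed problem with target

$$G_\mu:=G+Y(\mu)^\circ .$$

## 2. THE SEARCH DIRECTIONS

Let $(X,S)$ be strictly feasible, $W=W(X,S)$, $D=W^{1/2}$ and $V=D^{-1}XD^{-1}/\sqrt\mu=DSD/\sqrt\mu$. The direction of [4] preserves feasibility, and its scaled components satisfy $D_X+D_S=2(E-V)$. Adding $2V$ shows that the full step leads to the feasible pair with

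$$D^{-1}X_+D^{-1}+DS_+D=2\sqrt\mu\,E.\tag{2.1}$$

Thus the step depends on the current iterate only through $W$. The same pair occurs in Permenter's geodesic method [16].

The square linear system (1.1), (2.1) has a unique solution for every $W\succ0$. Indeed, the difference of two feasible pairs satisfies $\delta X\bullet\delta S=\|\delta X\|_F^2+\delta Y\bullet T\delta Y\ge0$, and then $\delta X+W\delta SW=0$ forces it to vanish.

**Definition 2.1.** A *$(W,\mu)$-pair with defect* $R\in S^n$ is a pair

$$X=\sqrt\mu\,D(E+R)D,\qquad S=\sqrt\mu\,D^{-1}(E-R)D^{-1},\qquad D=W^{1/2}.$$

By (2.1), a full step produces such a pair. If $\|R\|_2<1$, then $X,S\succ0$, and $XS$ is similar to $\mu(E-R^2)$. A $\mu$-center is an $(X/\sqrt\mu,\mu)$-pair with defect zero.

The next lemma shows that the step contracts distances between scalings. The defect has to be small only in the spectral norm.

**Lemma 2.2.** *Let $(X,S)$ be a $(W,\mu)$-pair with defect $R$, and $(X',S')$ a $(W',\mu)$-pair with defect $R'$. Suppose that $Y,M_1,M_2\in S^n$ and $\kappa\ge1$ satisfy*

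$$(X-S)-(X'-S')=Y+M_2,\qquad(X-X'-M_1)\bullet Y\le0,\tag{2.2}$$

$$\|Y\|_F^2\le\kappa\sqrt\mu\,W\bullet Y^2,\qquad\sqrt\mu\,W,\ \sqrt\mu\,W'\preceq\kappa E,\qquad\sqrt\mu\,W'^{-1}\preceq\kappa(1+\mu)E.\tag{2.3}$$

*Put $\beta=\frac\nu\mu\|M_1\|_F+\frac1\nu\|M_2\|_F$. There are $C>0$ and $\eta\in(0,\frac12)$, depending only on $\kappa$, for which the following hold.*

(I) *If $R=R'=0$, then $\|Y\|_F\le C\nu\beta$.*

(II) *If $\operatorname{dist}(W,W')$, $\|R'\|_2$ and $\beta$ are at most $\eta$, then*

$$\|R\|_2\le C\big(\operatorname{dist}(W,W')+\|R'\|_2+\beta\big)\le\tfrac12,$$

$$\operatorname{dist}(W(X,S),W(X',S'))\le\tfrac12\operatorname{dist}(W,W')+C\beta .$$

*Proof.* Put $\delta X=X-X'$, $\delta S=S-S'$, $\Gamma=D^{-1}D'$ and $\Delta=\Delta(W,W')=\|\Gamma^{-T}-\Gamma\|_F$. Define

$$U_X=\frac{D^{-1}\delta XD'^{-1}}{\sqrt\mu}=(E+R)\Gamma^{-T}-\Gamma(E+R'),$$

$$U_S=\frac{D\,\delta S\,D'}{\sqrt\mu}=(E-R)\Gamma-\Gamma^{-T}(E-R').$$

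Their sum is $R(\Gamma^{-T}-\Gamma)+(\Gamma^{-T}-\Gamma)R'$, so

$$\|U_X+U_S\|_F\le(\|R\|_2+\|R'\|_2)\Delta.$$

Let $\xi^2=\|U_X\|_F^2+\|U_S\|_F^2+2\|\delta X\|_F^2/\mu$. Since $U_X\bullet U_S=\delta X\bullet\delta S/\mu$ and $\delta S=\delta X-Y-M_2$, (2.2) gives

$$\xi^2\le\|U_X+U_S\|_F^2+\frac2\mu\big(\|M_1\|_F\|Y\|_F+\|\delta X\|_F\|M_2\|_F\big).\tag{2.4}$$

We have both $\|\delta X\|_F\le\kappa\xi$ and $\|\delta X\|_F\le\sqrt\mu\,\xi$. Hence $\|\delta X\|_F\le C\xi\mu/\nu\le C\xi\nu$. By (2.3),

$$\|Y\|_F\le\sqrt\kappa\,\mu^{1/4}\|D(\delta X-M_2-\delta S)\|_F\le\kappa\big(\|\delta X\|_F+\|M_2\|_F+\nu\|U_S\|_F\big)\le C\nu(\xi+\beta).$$

The last term of (2.4) is therefore at most $C\beta(\xi+\beta)$, and we obtain

$$\xi+\|Y\|_F/\nu\le C\big((\|R\|_2+\|R'\|_2)\Delta+\beta\big).\tag{2.5}$$

This proves (I).

In case (II) we have $\|\Gamma\|_2\le2$ and $\Delta\le2\operatorname{dist}(W,W')$. The formula for $U_X$ gives $\|R\|_2\le2(\xi+\Delta+2\|R'\|_2)$. Insert (2.5). For small $\eta$ the term containing $\|R\|_2\Delta$ can be absorbed on the left, which proves the bound on $R$.

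Both defects now have norm at most $\frac12$, so $\Delta(X,X')\le2\|U_X\|_F$ and $\Delta(S,S')\le2\|U_S\|_F$. By Lemma 1.1 and (2.5), the distance between the new scalings is at most $2\xi\le C\eta\operatorname{dist}(W,W')+C\beta$. Decreasing $\eta$ completes the proof. $\square$

## 3. THE GENERIC INTERIOR-POINT ALGORITHM

Figure 1 shows the algorithm of [4], with an explicit starting point and with the update of $\mu$ placed before the step. We count iterations in exact arithmetic.

---

**Input:** $\varepsilon>0$, $\theta\in(0,\frac12)$ and $\mu_0>\|G\|_2$.

**begin**

&emsp;$X:=E$; $S:=\mu_0E-G$; $\mu:=\mu_0$;

&emsp;**while** $n\mu>\varepsilon$ **do**

&emsp;&emsp;$\mu:=(1-\theta)\mu$; $W:=W(X,S)$;

&emsp;&emsp;replace $(X,S)$ by the solution of (1.1) and (2.1);

&emsp;**end**

**end**

---

FIGURE 1. The full-Newton step algorithm.

We write $\mu_j=(1-\theta)^j\mu_0$ and $\nu_j=\sqrt{\mu_j(1+\mu_j)}$. The $j$th iterate $(X_j,S_j)$ is a $(W_{j-1},\mu_j)$-pair with defect $R_j$, and $W_j=W(X_j,S_j)$.

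## 4. ANALYSIS OF THE ALGORITHM

### 4.1. A deterministic criterion

In this subsection constants depend only on $\kappa\ge1$. We begin with the relaxed problem, where all matrices commute.

**Lemma 4.1.** *Let $\|G'\|_2\le\kappa$, $\theta\le c$ and $\mu_0\ge1/\theta$. Apply the full steps to the relaxed problem with target $G'$, starting from the scaling $\widetilde W_0=E/\sqrt{\mu_0}$. Then all iterates are strictly feasible, they are functions of $G'$, and for $j\ge1$*

$$\|\widetilde R_j\|_2\le C\theta,\qquad\tfrac12\widetilde X(\mu_j)\preceq\sqrt{\mu_j}\,\widetilde W_{j-1}\preceq2\widetilde X(\mu_j),\tag{4.1}$$

$$\|\widetilde X_j-\widetilde X(\mu_j)\|_2+\|\widetilde X(\mu_{j-1})-\widetilde X(\mu_j)\|_2\le C\theta\mu_j/\nu_j.\tag{4.2}$$

*Proof.* By uniqueness, the iterates are fixed by every orthogonal conjugation that fixes $G'$. So they are functions of $G'$, and we may work with eigenvalues.

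Let $x_i,s_i$ be the eigenvalues of the $\mu$-center. From (1.2) and $x_is_i=\mu$ we get

$$c\nu\le x_i+s_i\le C(1+\mu),\qquad\frac{x_i}{x_i+s_i}\le\frac C{1+\mu}.$$

Suppose that vectors $a,b,r$ and a scalar $t$ satisfy

$$a_i+b_i=r_i,\qquad x_ia_i-s_ib_i=t,\qquad\sum_ix_ia_i=0.$$

Then

$$a_i=\frac{s_ir_i+t}{x_i+s_i},\qquad t\sum_i\frac{x_i}{x_i+s_i}=-\sum_i\frac{\mu r_i}{x_i+s_i}.$$

Since $\sum_ix_i=n$, we have $|t|\le C\nu\|r\|_\infty$. Consequently

$$\|a\|_\infty+\|b\|_\infty\le C\|r\|_\infty,\qquad|x_ia_i|\le C\frac\mu\nu\|r\|_\infty.\tag{4.3}$$

The derivatives of $\log x_i$ and $\log s_i$ with respect to $\log\mu$ solve this system with $r_i=1$. Hence $\log x_i$ changes by at most $C\theta$ between consecutive centers, and the second term in (4.2) obeys the stated bound.

Now let $\mu=\mu_j$. Write the eigenvalues of $\sqrt\mu\,\widetilde W_{j-1}$ as $x_ie^{\zeta_i}$, and put $\omega_j=\|\zeta\|_\infty$. Write those of the new iterate as $x_i(1+a_i)$ and $s_i(1+b_i)$. Equation (2.1) becomes $(1+a_i)e^{-\zeta_i}+(1+b_i)e^{\zeta_i}=2$, that is,

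$$a_i+b_i=2-2\cosh\zeta_i+a_i(1-e^{-\zeta_i})+b_i(1-e^{\zeta_i}).$$

For small $\omega_j$, (4.3) yields $\|a\|_\infty+\|b\|_\infty\le C\omega_j^2$ and $|x_ia_i|\le C\omega_j^2\mu/\nu$. It follows that $\|\widetilde R_j\|_2\le C\omega_j$.

The eigenvalues of $\sqrt\mu\,\widetilde W_j$ are $x_i\sqrt{(1+a_i)/(1+b_i)}$, so $\omega_{j+1}\le C\omega_j^2+C\theta$. By (1.2) and $\mu_0\ge1/\theta$, we have $\omega_1\le C\theta$. For small $\theta$, induction gives $\omega_j\le C\theta$ for all $j$, and the lemma follows. $\square$

**Definition 4.2.** The $\mu$-center of $(P)$ is *$(\kappa,\rho)$-regular* if

- (R1) $\|G_\mu\|_2\le\kappa$;
- (R2) $\|B\|_F^2\le\kappa\,X(\mu)\bullet B^2$ for all $B\in\mathcal A$;
- (R3) $\|\Pi_0M\|_F\le\rho\|M\|_2$ for every matrix $M$ that is a function of $G_\mu$.

Condition (R3) always holds with $\rho=\sqrt n$. The next theorem shows that a smaller $\rho$ permits a proportionally larger update.

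**Theorem 4.3.** *Let $\rho\ge1$, $\|G\|_2\le\kappa$, $\theta\le c/\rho$ and $\mu_0\ge\sqrt n/\theta$. If the centers at $\mu_1,\dots,\mu_k$ are $(\kappa,\rho)$-regular, then the first $k$ iterates are strictly feasible and satisfy $\|R_j\|_2\le C\rho\theta$. The constants $c,C$ depend only on $\kappa$.*

*Proof.* Put $G_j=G_{\mu_j}$. A superscript $(j)$ refers to the centers and iterates of Lemma 4.1 with target $G_j$. Thus $\widetilde X^{(j)}(\mu_j)=X(\mu_j)$.

We first record how to verify (2.2). Let $(X,S)$ be feasible for $(P)$, and let $(X',S')$ be feasible for the relaxed problem with target $G_j$. Put $Y=(X-S)-(X'-S')\in\mathcal A$. By (1.1) and $TE=0$, we have $\Pi(X-X(\mu_j))=-TY$. Hence (2.2) holds with

$$M_1=\Pi_0(X(\mu_j)-X'),\qquad M_2=0.\tag{4.4}$$

If $X'$ is $\widetilde X^{(j)}_j$ or $\widetilde X^{(j)}(\mu_{j-1})$, then (R3) and (4.2) give $\|M_1\|_F\le C\rho\theta\mu_j/\nu_j$.

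*Step 1: consecutive targets.* For $j\ge2$, compare the $\mu_{j-1}$-center of $(P)$ with the $\mu_{j-1}$-center of the relaxed problem with target $G_j$. By (R1), (R2) and (1.2), condition (2.3) holds with a constant depending only on $\kappa$. Lemma 2.2(I) and (4.4) give $\|Y\|_F\le C\rho\theta\nu_{j-1}$. Since $Y^\circ=G_{j-1}-G_j$,

$$\|G_j-G_{j-1}\|_F\le C\rho\theta\nu_{j-1}.$$

*Step 2: consecutive relaxed runs.* Compare the $l$th iterates for the targets $G_j$ and $G_{j-1}$, where $l\le j-1$. Here $Y$ is a multiple of $E$, $M_1=0$ and $M_2=G_j-G_{j-1}$. Since $\nu_l\ge\nu_{j-1}$, we have $\beta\le C\rho\theta$. Condition (2.3) follows from (4.1), (1.2) and the trace constraint. The two runs have the same initial scaling, so Lemma 2.2(II) and induction on $l$ give

$$\operatorname{dist}\big(\widetilde W^{(j)}_{j-1},\widetilde W^{(j-1)}_{j-1}\big)\le C\rho\theta.\tag{4.5}$$

*Step 3: the actual run.* Let $e_j=\operatorname{dist}(W_{j-1},\widetilde W^{(j)}_{j-1})$. Since $W_0=(\mu_0E-G)^{-1/2}$, we have $e_1\le C\sqrt n/\mu_0\le C\theta$.

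As long as $e_j\le1$, (4.1) shows that $\sqrt{\mu_j}\,W_{j-1}$ lies between $X(\mu_j)/6$ and $6X(\mu_j)$. So (2.3) holds for the $j$th actual iterate and the $j$th relaxed iterate with target $G_j$. By (4.4), $\beta\le C\rho\theta$. If $e_j\le\eta$, Lemma 2.2(II) and (4.5) give

$$\|R_j\|_2\le C(e_j+\rho\theta),\qquad e_{j+1}\le\tfrac12e_j+C\rho\theta\quad(j<k).$$

When $\rho\theta$ is small enough, induction yields $e_j\le C\rho\theta\le\eta$ for all $j\le k$. $\square$

### 4.2. Regularity for a Gaussian target

From now on $d\le Kn$, and constants may depend on $K$ and $\sigma$. We first consider uniformly distributed eigenvectors.

**Lemma 4.4.** *Let $O$ be uniform on $SO(n)$.*

(I) *For every $L\ge1$ there is $\rho_L$, depending only on $K$ and $L$, such that with probability at least $1-e^{-Ln}$*

$$\|\Pi_0(O\Lambda O^T)\|_F\le\rho_L\|\Lambda\|_2\quad\text{for all diagonal }\Lambda.$$

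(II) *For every $\alpha>0$ there is $c=c(K,\alpha)>0$ such that the following holds when $w^2\le cn$ and $n\ge1/c$. Fix diagonal $\Lambda,\Lambda'$ of spectral norm at most $1$ and a self-adjoint contraction $J$ of $\mathcal A_0$. Put $M=O\Lambda O^T$ and $M'=O\Lambda'O^T$. With probability at least $1-e^{-cn}$, we have $\|J\Pi_0M\|_2\le\alpha$ and*

$$\big|\operatorname{Tr}(BMBM')-\tau(M)\tau(M')\|B\|_F^2\big|\le\alpha\|B\|_F^2\quad\text{for all }B\in\mathcal A_0.$$

*Proof.* (I) For $B\in\mathcal A_0$ with $\|B\|_F\le1$ and $\|\Lambda\|_2\le1$, the function $B\bullet O\Lambda O^T$ has mean zero and is $2$-Lipschitz. Apply Lemma 1.2(I) to the $2^n$ diagonal sign matrices and to a $\frac12$-net of the unit sphere of $\mathcal A_0$ with at most $5^d$ points. Convexity extends the bound to all diagonal $\Lambda$.

(II) Let $\mathcal N$ be the first $\delta$-net of Lemma 1.2(II). On the event in (I) with $L=1$,

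$$\|J\Pi_0M\|_2\le\max_{B\in\mathcal N}|JB\bullet M|+\delta\rho_1.$$

Take $\delta=\alpha/(2\rho_1)$. By Lemma 1.2(I), the maximum exceeds $\alpha/2$ with probability at most $2\exp(Cw^2/\delta^2-n\alpha^2/C)$. This proves the first assertion.

The quadratic form $B\mapsto\mathbb E\operatorname{Tr}(BMBM')$ is invariant under $SO(n)$, which acts irreducibly on the traceless symmetric matrices. On that space it is therefore a multiple of $\|B\|_F^2$. Its trace on $S^n$ is $\frac12(\operatorname{Tr}\Lambda\operatorname{Tr}\Lambda'+\operatorname{Tr}\Lambda\Lambda')$, so the multiple is $\tau(M)\tau(M')+O(1/n)$.

Let $g(B)=\operatorname{Tr}(BMBM')-\mathbb E\operatorname{Tr}(BMBM')$. It suffices to show $|g|\le\alpha/4$ on a $\frac14$-net of the unit sphere of $\mathcal A_0$, which has at most $9^d$ points. For each such point $B$, choose $B'$ in the second net of Lemma 1.2(II), with $\|B-B'\|_2\le\delta$.

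The inequality $\|UV\|_F\le\|U\|_2\|V\|_F$ shows that, as functions of $O$, $g(B')$ is $4$-Lipschitz and $g(B)-g(B')$ is $8\delta$-Lipschitz. The failure probability is thus at most

$$2\exp(Cw^2/\delta^2-n\alpha^2/C)+2\cdot9^d\exp\big(-n\alpha^2/(C\delta^2)\big).$$

Choose first $\delta$ and then $c$ sufficiently small. $\square$

Next we locate the multiplier. All constants in the following lemma are uniform in $\mu$.

**Lemma 4.5.** *Let $G\sim\mathrm{GOE}(\sigma)$, let (0.1) hold with $c_0$ small enough, and let $n$ be large. For each $\mu>0$, with probability at least $1-e^{-cn}$,*

$$\|G\|_2,\ \|G_\mu\|_2\le3\sigma+2,\qquad\|Y(\mu)^\circ\|_F\le C,\qquad X(\mu)\bullet B^2\ge\tfrac12\|B\|_F^2\quad(B\in\mathcal A).$$

*On the same event, $Z=G_\mu^\circ$ and $\Phi=(1+\mu)(X(\mu)-E)$ satisfy*

$$\|[B_1,\Phi]+[B_2,Z]\|_F^2\ge c\big(\|B_1\|_F^2+\|B_2\|_F^2\big)\tag{4.6}$$

*for all $B_1,B_2\in\mathcal A_0$ with $B_1\bullet B_2\ge0$.*

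*Proof.* We condition on the eigenvalues $g_i$ of $G$. We may assume that they satisfy Lemma 1.2(III) for the finitely many values of $\eta$ used below.

Define $t$ by $\tau(f_\mu(G+tE))=1$. On $I=[-3\sigma-1,3\sigma+1]$ put

$$x(z)=f_\mu(z+t),\qquad\psi(z)=\sqrt{(z+t)^2+4\mu},\qquad\varphi(z)=(1+\mu)(x(z)-1).$$

As in (1.2), we have $x\le C$ and $c\mu\le\psi\le C(1+\mu)$. The divided difference of $\varphi$ is

$$h(z,z')=(1+\mu)\frac{x(z)+x(z')}{\psi(z)+\psi(z')},\qquad\text{so}\qquad c\,(x(z)+x(z'))\le h\le C.\tag{4.7}$$

Since $\tau(\varphi(G))=0$, also $|\varphi|\le C$.

Call a symmetric kernel on $I^2$ *admissible* if it is bounded by $C$ and its gradient is bounded by $C/\min(1,r)$, where $r$ is the distance to $(-t,-t)$. Bounded kernels with bounded gradient are admissible. So is $h$, because $\psi(z)\ge\max(|z+t|,c\mu)$. For a kernel $a$ put

$$\bar a=n^{-2}\sum_{i,j}a(g_i,g_j),\qquad\hat a=n^{-1}\sum_ia(g_i,g_i).$$

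*Step 1: an approximation of quadratic forms.* We claim that for every $\alpha>0$ there is $\delta(\alpha)\in(0,1]$ with the following property. If $c_0$ is small enough, then outside an exponentially unlikely event,

$$\big|q_a(G+Y;B)-\bar a\|B^\circ\|_F^2-\hat a\,n\tau(B)^2\big|\le\alpha\|B\|_F^2\tag{4.8}$$

for all admissible $a$, all $B\in\mathcal A$ and all $Y\in S^n$ with $\|Y\|_2\le\delta(\alpha)$.

For the kernel $\frac12(z^pz'^q+z^qz'^p)$ and $Y=0$, the quadratic form equals

$$\operatorname{Tr}(B^\circ G^pB^\circ G^q)+2\tau(B)\,B^\circ\bullet G^{p+q}+n\tau(B)^2\tau(G^{p+q}).$$

Lemma 4.4(II) handles the first term. By Lemma 4.4(I), the second is $O(n^{-1/2})\|B\|_F^2$. Replacing $G$ by $G+Y$ costs at most $C_{p,q}\|Y\|_2\|B\|_F^2$. This proves (4.8), with any prescribed tolerance, for polynomials of bounded degree and bounded coefficients.

Now let $a$ be admissible. Its upper and lower Lipschitz envelopes with constant $C/\eta$ agree with $a$ where $r\ge2\eta$. Approximating them by Bernstein polynomials gives symmetric polynomials $a_-\le a\le a_+$ with degree and coefficients bounded in terms of $\eta$. We may require $a_+-a_-\le\eta$ where $r\ge2\eta$, and $a_+-a_-\le C$ everywhere.

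By Lemma 1.2(III), both averages of $a_+-a_-$ are at most $C\eta$. Since $q_a$ is monotone in $a$, the claim follows by taking $\eta$ small.

*Step 2: the multiplier.* Put $T'=(1+\mu)T$. By (1.1), a zero $Y'\in\mathcal A$ of

$$\Psi(Y)=\Pi\varphi(G+Y)+T'Y$$

gives $Y(\mu)=tE+Y'$. The map $\Psi$ is the gradient of a convex function. By (4.7), $\bar h,\hat h\ge c$. Fix a small constant $\alpha_1$ and let $\delta_1=\delta(\alpha_1)$. Then (4.8) shows that $D\Psi\succeq c$ wherever $\|Y\|_2\le\delta_1$.

Consider

$$\widehat Y=-(\bar h+T')^{-1}\Pi_0\varphi(G)\in\mathcal A_0.$$

Lemma 4.4(I) gives $\|\widehat Y\|_F\le C$. Choose a second constant $\alpha_2$, much smaller than $\delta_1$. Apply Lemma 4.4(II) with $J=\bar h(\bar h+T')^{-1}$, which is fixed by the conditioning. For small $c_0$ it gives

$$\|\widehat Y\|_2\le\min(\delta(\alpha_2),\delta_1/2).$$

We have $\Psi(0)=\Pi_0\varphi(G)$. Integrating $D\Psi$ from $0$ to $\widehat Y$ and using (4.8) with $\alpha_2$, we get $\|\Psi(\widehat Y)\|_F\le C\alpha_2$.

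The convex function is strongly convex on the Frobenius ball of radius $\delta_1/2$ about $\widehat Y$. It therefore has a minimizer $Y'$ with $\|Y'-\widehat Y\|_F\le C\alpha_2<\delta_1/2$. Hence

$$\|Y'\|_F\le C,\qquad\|Y'\|_2\le\delta_1.$$

This proves the bounds on $G_\mu$ and $Y(\mu)^\circ$.

*Step 3: the two lower bounds.* Apply (4.8) at $Y'$ with tolerance $\alpha_1$. The kernel $\frac12(x(z)+x(z'))$ has both averages equal to $1$. So $X(\mu)\bullet B^2\ge(1-\alpha_1)\|B\|_F^2$.

For (4.6), use the kernels

$$a_1=(\varphi(z)-\varphi(z'))^2,\qquad a_2=(z-z')^2,\qquad a_3=(\varphi(z)-\varphi(z'))(z-z').$$

By (4.8) and polarization, the left side of (4.6) is at least

$$\bar a_1\|B_1\|_F^2+\bar a_2\|B_2\|_F^2+2\bar a_3\,B_1\bullet B_2-2\alpha_1\big(\|B_1\|_F^2+\|B_2\|_F^2\big).$$

Here $\bar a_3\ge0$ and $\bar a_2\ge\sigma^2$. By (4.7), $a_1\ge c\,x(z)^2(z-z')^2$, so $\bar a_1\ge c$. These lower bounds do not depend on $\alpha_1$. Thus (4.6) holds if $\alpha_1$ was chosen small enough. $\square$

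It remains to prove (R3). Lemma 4.4(I) does not apply directly, because $Y(\mu)$ depends on $G$ and a small perturbation can change eigenvectors greatly. Instead we rotate the center by small amounts and compare volumes. The rotations are generated by a double-bracket flow of the kind introduced by Brockett [6].

**Lemma 4.6.** *Under the assumptions of Lemma 4.5 there are constants $\kappa,\rho$ such that, for each $\mu>0$, the $\mu$-center is $(\kappa,\rho)$-regular with probability at least $1-e^{-cn}$.*

*Proof.* Lemma 4.5 gives (R1) and (R2). If $d=1$, then (R3) is trivial, so let $d\ge2$. We take $\rho=\rho_L+1$, with $L$ chosen at the end. No other constant in this proof depends on $L$.

*Step 1: the equation of the center.* Write $G^\circ=G_\perp+G_A$, where $G_A=\Pi_0G$ and $G_\perp\in\mathcal A^\perp$ are independent. By the chi-square tail bound, $\|G_A\|_F\le C$ with probability at least $1-e^{-n}$. Condition on such a value of $G_A$.

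For traceless $Z$, let $\Phi(Z)=(1+\mu)(\widetilde X-E)$, where $\widetilde X$ is the $\mu$-center of the relaxed problem with target $Z$. The map $\Phi$ commutes with orthogonal conjugation, and its values are traceless.

On $\{\|Z\|_2\le C\}$ it is bounded in the spectral norm and $C$-Lipschitz in the Frobenius norm. Indeed, let $H$ be its derivative with the shift $t$ held fixed. Then $0\preceq H\preceq C$ as in (4.7), and the trace constraint gives

$$D\Phi=H-\frac{HE\otimes HE}{E\bullet HE},$$

which lies between $0$ and $H$.

Put $J=(1+(1+\mu)T)^{-1}$ on $\mathcal A_0$, so that $0\preceq J\preceq1$. Define

$$F(Z)=J\Pi_0\Phi(Z)+(1-J)(\Pi_0Z-G_A).$$

By (1.1), the matrix $Z^*=G_\mu^\circ$ lies in $G_\perp+\mathcal A_0$ and satisfies $F(Z^*)=0$.

Let $\mathcal Z$ be the open set of traceless $Z$ with the following three properties:

- $\|Z\|_2<C_1$ and $\|\Pi_0Z\|_F<C_1$;
- inequality (4.6) holds for $Z$ and $\Phi(Z)$ with some constant larger than $c_1$;
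- $\|\Pi_0\,p(Z)\|_F>\rho\|p(Z)\|_2$ for some polynomial $p$.

Choose $c_1,C_1$ so that the first two properties hold for $Z^*$ on the event of Lemma 4.5. It then suffices to prove $\Pr(Z^*\in\mathcal Z\mid G_A)\le e^{-n}$.

*Step 2: a volume bound.* Let $\gamma$ be the unconditioned law of $G^\circ$. We show that, for $0<s\le1$,

$$\gamma\{Z\in\mathcal Z:\|F(Z)\|_F\le s\}\le e^{Cn-Ln}s^{d-1}.\tag{4.9}$$

Condition on the spectrum and write $Z=O\Lambda O^T$, where we may assume $\|\Lambda\|_2<C_1$. Let $\mathcal O\subset SO(n)$ correspond to the set in (4.9).

For $B\in\mathcal A_0$ put $B_1=JB$ and $B_2=B-B_1$, so that $B_1\bullet B_2\ge0$. Define

$$\ell_B(O)=B\bullet F(Z),\qquad\Omega_B(O)=[B_1,\Phi(Z)]+[B_2,Z].$$

The gradient of $\ell_B$ on $SO(n)$, in the Frobenius metric, is $\Omega_B(O)O$. We have

$$\|\Omega_B(O)\|_F\le C\|B\|_F,\qquad\|\Omega_B(O)-\Omega_B(O')\|_F\le C\|B\|_F\|O-O'\|_F.\tag{4.10}$$

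On $\mathcal O$ we also have $\|\Omega_B(O)\|_F\ge c\|B\|_F$.

Let $\Theta_B$ be the time-one map of the gradient flow of $\ell_B$. We consider $\|B\|_F\le r$, where $r$ is a small constant, and establish three properties.

(a) *The map $\Theta_B$ shrinks the measure of $\mathcal O$ by a factor of at most $e^{Cn}$.* For traceless symmetric $M$, summation over the basis $\Omega=(e_ie_j^T-e_je_i^T)/\sqrt2$, $i<j$, gives

$$\sum_\Omega[\Omega,[\Omega,M]]=-nM.$$

The divergence of the flow is the Laplacian of $\ell_B$, which therefore equals $-n(\ell_B+B_2\bullet G_A)$. By (4.10), this is at most $Cn$ in absolute value along trajectories that start in $\mathcal O$. Liouville's formula proves (a).

(b) *Every point of $\Theta_B(\mathcal O)$ lies in the exceptional set of Lemma 4.4(I).* For small $r$ we have $\|\Theta_B(O)-O\|_F\le\frac12$. So for diagonal $\Lambda'$, the matrix $O\Lambda'O^T$ moves by at most $\|\Lambda'\|_2$ in the Frobenius norm. Take $\Lambda'=p(\Lambda)$ and recall that $\rho=\rho_L+1$.

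(c) *For each $O^*$, the set of $B$ with $O^*\in\Theta_B(\mathcal O)$ has diameter at most $Cs$.* Let $O'(u)$ and $O''(u)$, $0\le u\le1$, be trajectories for $B'$ and $B''$ that start in $\mathcal O$ and end at $O^*$. Put $B=B'-B''$. Gronwall's inequality, applied backwards from $u=1$, gives $\|O'(u)-O''(u)\|_F\le C\|B\|_F$. Hence, by (4.10),

$$
\begin{aligned}
2s\|B\|_F&\ge\ell_B(O''(0))-\ell_B(O'(0))\\
&=\int_0^1\big(\Omega_B(O')\bullet\Omega_{B'}(O')-\Omega_B(O'')\bullet\Omega_{B''}(O'')\big)\,du\\
&\ge\|\Omega_B(O'(0))\|_F^2-Cr\|B\|_F^2 .
\end{aligned}
$$

For small $r$ the last expression is at least $c\|B\|_F^2$, which proves (c).

Now integrate $\Pr(\Theta_B(\mathcal O))$ over the ball $\|B\|_F\le r$ in $\mathcal A_0$, a space of dimension $d-1$. Bound the integral from below by (a), and from above by (b), (c) and Fubini's theorem. This gives

$$e^{-Cn}r^{d-1}\Pr(\mathcal O)\le(Cs)^{d-1}e^{-Ln}.$$

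Since $d\le Kn$, (4.9) follows.

*Step 3: conclusion.* Let $p_s$ be the probability, over $G_\perp$, that the whole ball

$$Z^*+\{Y\in\mathcal A_0:\|Y\|_F\le s\}$$

lies in $\mathcal Z$. Since $\mathcal Z$ is open, $p_s$ increases to $\Pr(Z^*\in\mathcal Z\mid G_A)$ as $s\to0$. On any such ball, $\|F\|_F\le Cs$.

Under $\gamma$, the coordinates in $\mathcal A_0$ have variance $2\sigma^2/n$. A ball of radius $s$ inside $\{\|Y\|_F<C_1\}\subset\mathcal A_0$ therefore has probability at least

$$e^{-Cn}\Big(\frac n{4\pi\sigma^2(d-1)}\Big)^{(d-1)/2}s^{d-1}\ge e^{-C'n}s^{d-1}.$$

By Fubini's theorem and (4.9), for small $s$,

$$p_se^{-C'n}s^{d-1}\le e^{Cn-Ln}(Cs)^{d-1}.$$

Thus $p_s\le e^{C''n-Ln}$. Take $L=C''+1$ and let $s\to0$. $\square$

### 4.3. The iteration bound

**Theorem 4.7.** *For every $\sigma>0$ and $K\ge1$ there are $c_0>0$, $\theta\in(0,\frac12)$ and $n_0$ with the following property. Let $n\ge n_0$. Let the constraints and $\mathcal Q$ be deterministic, with $A_1=E$, $b_i=\operatorname{Tr}(A_i)$, $d\le Kn$ and $w^2\le c_0n$. Let $G\sim\mathrm{GOE}(\sigma)$, let $0<\varepsilon<1$, and put*

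$$k=\Big\lceil\frac1\theta\log\frac{n^2}\varepsilon\Big\rceil=O\Big(\log\frac n\varepsilon\Big).$$

*Then, with probability at least $1-ke^{-c_0n}$, the algorithm with $\mu_0=n$ stops after at most $k$ full Newton steps. All its iterates are strictly feasible, the eigenvalues of $X_jS_j$ lie in $[(1-\frac\theta2)\mu_j,\mu_j]$ for $j\ge1$, and the final duality gap is at most $\varepsilon$.*

*Proof.* Take $\kappa,\rho$ from Lemma 4.6, with $\kappa\ge3\sigma+2$. Choose $\theta$ so small that Theorem 4.3 applies and its bound satisfies $(C\rho\theta)^2\le\theta/2$. For large $n$ we have $\mu_0=n\ge\sqrt n/\theta$.

Decrease $c_0$ if necessary. By a union bound, with the stated probability $\|G\|_2\le\kappa$ and the centers at $\mu_1,\dots,\mu_k$ are regular. Theorem 4.3 then gives strict feasibility and $\|R_j\|_2^2\le\theta/2$.

Since $X_jS_j$ is similar to $\mu_j(E-R_j^2)$, the eigenvalue bounds follow. In particular the duality gap $X_j\bullet S_j$ is at most $n\mu_j$. Finally, $n\mu_k\le n^2e^{-\theta k}\le\varepsilon$. $\square$

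**Corollary 4.8.** *Fix $\sigma$, let $G\sim\mathrm{GOE}(\sigma)$, and let $n$ be large. The conclusion of Theorem 4.7 holds in each of the following cases.*

(I) *The constraints, normalized by $A_1=E$ and $b_i=\operatorname{Tr}(A_i)$, and the operator $\mathcal Q$ are arbitrary subject to $m+\operatorname{rank}\mathcal Q\le c_0n$.*

(II) *The problem is the nearest correlation matrix problem. One may also prescribe zeros on the edges of any fixed graph with $O(n)$ edges and maximum degree at most $n/\log^2n$, or penalize those entries with arbitrary nonnegative quadratic weights.*

(III) *We have $n=p^2$ and $\mathcal Q=0$, and the constraints fix one partial trace of $X$ to that of $E$.*

*Proof.* Use Lemma 1.2(IV). In case (I), $w^2\le d\le c_0n$.

In case (II), take the basis consisting of the matrices $e_ie_i^T$ and, for the constrained or penalized edges, $(e_ie_j^T+e_je_i^T)/\sqrt2$. Then $\sum_aB_a^2$ is diagonal, with entries at most $1+\frac12\deg(i)$. Hence $w^2=O(n/\log n)$.

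In case (III), $\mathcal A=S^p\otimes E_p$. So $d\le n$ and $\sum_aB_a^2=\frac{p+1}{2p}E$. $\square$

**Remark 4.9.** In the run described by Theorem 4.7, every update of $\mu$ after the first gives $V^2\succeq(1+\frac\theta2)E$. The proximity measure $\|E-V\|_F$ of [4] is then at least $\theta\sqrt n/5$. For large $n$, these steps are therefore taken far outside the region $\|E-V\|_F<1$ in which [4] proves strict feasibility.

## 5. CONCLUSIONS

We proved that the full-Newton step algorithm with the square-root direction admits a constant barrier update for $(P)$. The assumptions are that the identity is the analytic center, the target is Gaussian at a fixed scale $\sigma$, and the deterministic data satisfy (0.1). The resulting bound of $O(\log\frac n\varepsilon)$ iterations holds with high probability and covers the nearest correlation matrix problem. Theorem 4.3 gives a criterion for individual instances that involves no randomness.

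The main theorem does not improve the worst-case bound, and we have not computed its constants. It does not cover linear objectives, a scale $\sigma$ growing with $n$, or $d$ much larger than $n$. For non-Gaussian targets, the main missing step is a proof of (R3) without rotation invariance.
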